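\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Cut}{\textsc{Cut}}

\title{Online Matrix Prediction with Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online matrix prediction under mixable losses, such as the log loss and the square loss. On each of $T$ trials an adversary names two of $n$ items, and the learner competes with a hidden structure on the items, such as a cut, a partition or a ranking. Exponential-time aggregation has regret $\tilde\cO(n)$ however large $T$ is, whereas the known polynomial-time bounds are of order $\min\{\sqrt{nT},n^2\}$. For cuts we close this gap with a deterministic algorithm that has regret at most $8n$ and takes $\cO(n^2)$ time per trial. When items may change sides, a second algorithm pays a polylogarithmic amount per change. For Boolean matrices of bounded max-norm we obtain regret $\tilde\cO(\min\{\sqrt{nT},n^{3/2}\})$. Under the planted clique conjecture no efficient algorithm improves this by a polynomial factor, even for partitions.
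\end{abstract}

\section{Introduction}

We consider forecasting the interactions between items that have a hidden global structure. Suppose, for instance, that $n$ people are divided into two camps. Pairs of them meet in an arbitrary order, and before each meeting we must give the probability that it will be friendly. One forecast suits members of the same camp and another suits members of opposite camps. We make no statistical assumptions, and we want our total log loss to be close to that of the best division in hindsight.

Bayes' rule over all $2^n$ divisions has regret at most $n\ln 2$. We call such a bound \emph{constant}, because it does not grow with the number of trials. The Bayesian forecasts, however, are marginals of an Ising model with arbitrary couplings, and these are intractable. Christiano~\cite{C14b} asked how generally one can make good local predictions when global inference is hard. For linear losses and pairs of items the answer is well understood~\cite{HKS12,C14a,ACLR15}. For the log loss and other mixable losses it has, to our knowledge, remained open whether an efficient algorithm can have any constant regret below the $\cO(n^2)$ obtained by learning each pair separately.

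We determine the efficiently attainable regret for cuts and, assuming the planted clique conjecture, for Boolean matrices of bounded max-norm. Our starting point is the work of Herbster, Pasteris and Tse on multitask learning with long-term memory~\cite{HPT20}, which contains two separate algorithms. The first treats each hypothesis as a \emph{specialist} and learns on which trials it should be awake. It works for the log loss, but it enumerates the hypotheses. The second stores a product of two hidden factors in one positive definite matrix. It needs no enumeration, but its regret grows as $\sqrt T$. We combine the two by letting the matrix determine how awake each specialist is.

Section~\ref{sec:model} sets out the model, the bounds available in exponential time, earlier work and notation. Section~\ref{sec:cut} treats cuts, with and without switching. Section~\ref{sec:max} treats classes of bounded max-norm and gives the lower bounds. Section~\ref{sec:dis} lists what remains open. All proofs are in the appendices.

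\section{Matrix Prediction with Mixable Losses}\label{sec:model}

There are $n\ge2$ items and a set $\cA$ of $K$ \emph{experts}. The protocol is shown in Figure~\ref{fig:model}. A hypothesis is a matrix $U\in\cA^{n\times n}$ that says which expert to follow on each pair. We write $U_t:=U_{i_tj_t}$ and define
\[
r^a_t:=m_t-\ell^a_t\in[-1,1],\qquad R_T(U):=\sum_{t=1}^T r_t^{U_t}.
\]
By the definition of the mix loss $m_t$,
\begin{equation}\label{eq:fair}
\sum_{a\in\cA}p^a_t\,(e^{r^a_t}-1)=0 .
\end{equation}

\begin{figure}[h]
\centering
\fbox{\parbox{0.62\linewidth}{
For $t=1,\dots,T$:\\
\hspace*{1em}Receive distinct items $i_t,j_t\in[n]$.\\
\hspace*{1em}Predict a probability vector $p_t$ over $\cA$.\\
\hspace*{1em}Receive losses $\ell_t\in[0,1]^{\cA}$.\\
\hspace*{1em}Incur the mix loss $m_t:=-\ln\sum_a p^a_t\,e^{-\ell^a_t}$.}}
\caption{The Matrix Prediction Model}\label{fig:model}
\end{figure}

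This model covers every bounded mixable loss~\cite{V90}. A loss is $\eta$-mixable if, for any weights $p$ on expert forecasts, some forecast has loss at most $-\frac1\eta\ln\sum_a p^ae^{-\eta\lambda^a}$ on every outcome, where $\lambda^a$ is the loss of expert $a$. The property persists when $\eta$ is decreased, so we may assume $\eta\lambda^a\in[0,1]$. Running a learner on $\ell^a=\eta\lambda^a$ then gives regret at most $R_T(U)/\eta$. The log loss and the square loss on $[0,1]$ are $1$-mixable.

\subsection{Hypothesis Classes}

A \emph{cut} has $\cA=\{-1,1\}$ and $U_{ij}=x_ix_j$ for some $x\in\{-1,1\}^n$.

In a \emph{switching cut} each item is a task in the sense of~\cite{HPT20}, with its own local time. Item $i$ has a label $x^i_\tau\in\{-1,1\}$ on the $\tau$th trial that involves it, and $U_t$ is the product of the current labels of $i_t$ and $j_t$. The number of switches is $k:=\sum_i\sum_\tau[x^i_\tau\ne x^i_{\tau+1}]$.

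The \emph{max-norm class} $\cU_\beta$ consists of the matrices $U$ such that, for every $a\in\cA$, the indicator matrix $([U_{ij}=a])_{ij}$ has max-norm at most $\beta$. It includes partitions, where $U_{ij}$ indicates that $i$ and $j$ lie in the same part, with $\beta=2$. It includes rankings, the class of the online gambling problem~\cite{A10}, with $\beta=\lceil\log_2n\rceil+1$. It also includes local learning with $L$ labels~\cite{C14a}, where $U_{ij}$ is the pair of labels of $i$ and $j$, with $K=L^2$ and $\beta=1$.

The aggregating algorithm~\cite{V90} has regret at most $\ln|\cU|$ against a finite class $\cU$. This gives
\begin{equation}\label{eq:aa}
n\ln2,\qquad n\ln2+k\ln(2T+1),\qquad \cO(K\beta^2n\log n)
\end{equation}
for the three classes, in exponential time (see Appendix~\ref{app:model}). Two efficient approaches were available. Since $m_t\le\sum_ap^a_t\ell^a_t$, one may use an algorithm designed for the linear loss. Alternatively, one may learn each pair separately. Table~\ref{tab} compares the resulting bounds with ours.

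\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Class & Exponential time & Efficient, earlier methods & Efficient, this paper\\
\midrule
Cuts & $n$ & $\min\{\sqrt{nT},\,n^2\}$ & $n$\\
Switching cuts & $n+k$ & $\min\{\sqrt{(n+k)T},\,n(n+k)\}$ & $n+k$\\
$\cU_\beta$ & $n$ & $\min\{\sqrt{nT},\,n^2\}$ & $\min\{\sqrt{nT},\,n^{3/2}\}$\\
\bottomrule
\end{tabular}
\caption{Regret bounds, omitting logarithms and the dependence on $K$ and $\beta$.}\label{tab}
\end{table}

\subsection{Related Work}

Hazan, Kale and Shalev-Shwartz~\cite{HKS12} gave efficient algorithms with regret $\tilde\cO(\sqrt{nT})$ for cuts, rankings and matrices of bounded max-norm. Christiano~\cite{C14a} removed the logarithm for cuts, using a log-determinant regularizer. Side information was added in~\cite{HPT19}, and with the path-tree kernel of~\cite{HLP08,HPT20} it yields the square-root bound for switching in Table~\ref{tab}. Awasthi et al.~\cite{ACLR15} found the efficiently attainable dependence on the number of labels, with a lower bound from planted clique. None of these bounds is constant in $T$ in the worst case.

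In the batch setting, fast rates for matrix and tensor completion are known under uniform or nearly uniform sampling~\cite{KLT11,FR19}. Under arbitrary sampling the guarantees for norm relaxations have the slower square-root form~\cite{FS11}. Guruswami et al.~\cite{GHKM23} handle a planted cut on an arbitrary graph, offline and with independent noise. Our losses are adversarial.

Specialists are due to~\cite{FSSW97}, and learned sleeping patterns to~\cite{KAW12}. Weighting experts by separately learned confidences, as we do in Section~\ref{sec:max}, follows~\cite{BM07,ZLDW19}. That section also uses the Prod update~\cite{CMS07} and a clipping device from~\cite{CO18}.

The potential behind Algorithm~\ref{alg:cut} is the barrier of~\cite{BSS09}, which was interpreted as a regularizer in~\cite{ALO15}. Algorithm~\ref{alg:sw} uses the matrix exponentiated update~\cite{TRW05} and is related to the Bayes rule for density matrices~\cite{WK10}. Reading a parity exactly from the directions $e_i\pm e_j$ is the measurement used by Kerenidis and de Wolf~\cite{KW04}. Hiding a planted clique among further cliques, as our lower bound does, appears in~\cite{KVWX23}.

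\subsection{Preliminaries}

We write $[n]:=\{1,\dots,n\}$ and $[z]_+:=\max\{z,0\}$. A predicate in brackets denotes its indicator, and $e_i$ is the $i$th coordinate vector. The symbols $\preceq$ and $\succ$ refer to the positive semidefinite order. A \emph{correlation matrix} is positive semidefinite with unit diagonal. The max-norm of $H$ is the least value of $\max_i\|P_i\|\cdot\max_j\|Q_j\|$ over vectors with $H_{ij}=\langle P_i,Q_j\rangle$. We use the Golden--Thompson inequality, which states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X$ and $Y$. Our running times count operations on real numbers, with cubic cost for an eigendecomposition.

\section{Cuts}\label{sec:cut}

\begin{algorithm}[h]
\caption{Predicting cuts.}\label{alg:cut}
\begin{algorithmic}
\STATE \textbf{Initialization:} $A\leftarrow I_n$. Throughout, $B$ denotes $A^{-1}$.
\STATE \textbf{For} $t=1,\dots,T$
\STATE \quad$\bullet$ Receive $(i_t,j_t)$. Set $v^a_t:=\frac12(e_{i_t}+a\,e_{j_t})$ for $a\in\{-1,1\}$.
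\STATE \quad$\bullet$ Damp: for $l=i_t$ and then $l=j_t$, if $B_{ll}>1$ then $A\leftarrow A+(1-1/B_{ll})\,e_le_l^\top$.
\STATE \quad$\bullet$ Predict $p^a_t\propto\|Bv^a_t\|^2$.
\STATE \quad$\bullet$ Receive $\ell_t$.
\STATE \quad$\bullet$ Update: $A\leftarrow A-\frac14\sum_a r^a_t\,v^a_t(v^a_t)^\top$.
\end{algorithmic}
\end{algorithm}

The algorithm rests on the identity
\[
\langle x,v^a_t\rangle^2=[x_{i_t}x_{j_t}=a]\qquad(x\in\{-1,1\}^n).
\]
The cut $x$ wants expert $a$ to be awake exactly when this square equals one. Its total regret is therefore a quadratic form in $x$, and one $n\times n$ matrix records the regret of all $2^n$ cuts. We control that matrix with the potential $\tr A^{-1}$. Because the awake indicator is a square, the first-order and the second-order change of the potential due to expert $a$ are both bounded by multiples of the same weight $\|Bv^a_t\|^2$. If we predict in proportion to these weights, \eqref{eq:fair} absorbs both changes and nothing accumulates over time. The damping step keeps the second-order change small. It is available because $x_l^2=1$ for every cut.

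\begin{theorem}\label{thm:cut}
Algorithm~\ref{alg:cut} takes $\cO(n^2)$ time per trial. For every $T$, every sequence of trials and every cut $U$,
\[
R_T(U)\le 8n .
\]
\end{theorem}

Every learner can be forced to have regret at least $0.37(n-1)$ (Appendix~\ref{app:model}), so this is optimal up to a constant factor.

To allow switching we make local time part of the index, as in~\cite{HPT20}. Let $h:=\lceil\log_2T\rceil$ and give each item its own complete binary tree of height $h$. The forest has $d<4nT$ nodes. Let $\phi^i_\tau\in\{0,1\}^d$ indicate the path from the root of tree $i$ to its $\tau$th leaf.

\begin{algorithm}[h]
\caption{Predicting switching cuts.}\label{alg:sw}
\begin{algorithmic}
\STATE \textbf{Parameters:} $T$. \quad\textbf{Initialization:} $S_0:=0\in\mathbb R^{d\times d}$.
\STATE \textbf{For} $t=1,\dots,T$
\STATE \quad$\bullet$ Receive $(i_t,j_t)$. Let $\phi_t,\psi_t$ be the path vectors of $i_t,j_t$ at their current local times.
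\STATE \quad$\bullet$ Set $\Pi^a_t:=(\phi_t+a\psi_t)(\phi_t+a\psi_t)^\top/(2h+2)$ for $a\in\{-1,1\}$.
\STATE \quad$\bullet$ Predict $p^a_t\propto\tr(e^{S_{t-1}}\Pi^a_t)$.
\STATE \quad$\bullet$ Receive $\ell_t$.
\STATE \quad$\bullet$ Update: $S_t:=S_{t-1}+\sum_a r^a_t\,\Pi^a_t$.
\end{algorithmic}
\end{algorithm}

Only $\cO(t\log T)$ coordinates have been used by trial $t$, so that trial takes $\cO(t^3\log^3T)$ time. The algorithm does not need to know $k$.

\begin{theorem}\label{thm:sw}
For every switching cut $U$ with at most $k$ switches, the regret of Algorithm~\ref{alg:sw} satisfies
\[
R_T(U)\le\tfrac12(h+1)(n+kh)\ln(4nT).
\]
The bound holds for arbitrary real losses $\ell^a_t$.
\end{theorem}

Constant regret for the mix loss also has consequences for losses that are not mixable. We record two of them.

\begin{corollary}\label{cor}
Fix a cut or a switching cut $U$, and let $C$ be the bound of the corresponding theorem.
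\begin{enumerate}
\item[(i)] Suppose that each trial reveals a label $y_t\in\{-1,1\}$ which, given the past and the current pair, equals $U_t$ with probability at least $\frac12+\gamma$. There is an efficient learner whose predictions differ from $U_t$ on at most $C/\gamma^2$ trials in expectation.
\item[(ii)] Suppose that the pairs and losses are fixed in advance, and that the learner must choose one expert $a_t$ and sees only $\ell^{a_t}_t$. With $C$ from Theorem~\ref{thm:sw}, there is an efficient learner with $\E\sum_t(\ell^{a_t}_t-\ell^{U_t}_t)\le2\sqrt{CT}$.
\end{enumerate}
\end{corollary}

\section{Classes of Bounded Max-Norm}\label{sec:max}

For $U\in\cU_\beta$ the indicator $[U_{ij}=a]$ is still an inner product of two hidden factors, but it need not be a square. The matrix then gives only a square-root bound, so we limit how long it is used. Each expert has a confidence $c^a_t\ge0$ that it should be awake. On the \emph{early} trials of a pair this confidence comes from a matrix shared by all pairs. On the \emph{late} trials it comes from a single weight that belongs to the pair.

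The single weight starts at $1/n$. It costs almost nothing if the expert should sleep on the pair, and it costs $\cO(\log n)$ if the expert should be awake. In the second case the curvature of the loss has already earned a credit of that size during the early trials.

\begin{algorithm}[h]
\caption{Predicting $\cU_\beta$.}\label{alg:max}
\begin{algorithmic}
\STATE \textbf{Parameters:} $\beta\ge1$ and $E\in[n,n^2]$. Set $\Lambda:=25\ln n$, $V:=E(\Lambda+3)$, $\eta:=\sqrt{n/V}$.
\STATE \textbf{Initialization:} For each $a\in\cA$, start a copy $\Cut^a$ of Algorithm~\ref{alg:cut} on $2n$ items,
\STATE \qquad and set $\sigma^a_{ij}\leftarrow0$ and $w^a_{ij}\leftarrow1/n$ for all $i,j$.
\STATE \textbf{For} $t=1,\dots,T$
\STATE \quad$\bullet$ Receive $(i,j):=(i_t,j_t)$. The trial is \emph{early} for $a$ if $\sigma^a_{ij}<\Lambda$, and \emph{late} otherwise.
\STATE \quad$\bullet$ If early for $a$, give $(i,n+j)$ to $\Cut^a$. Let $s^a_t$ be its weight on $1$ minus its weight on $-1$,
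\STATE \qquad and set $c^a_t:=\beta[s^a_t]_+$. If late for $a$, set $c^a_t:=w^a_{ij}/(1+w^a_{ij})$.
\STATE \quad$\bullet$ Predict $p^a_t\propto c^a_t$ (uniformly if all confidences are zero).
\STATE \quad$\bullet$ Receive $\ell_t$. For each $a$, set $g^a_t:=e^{r^a_t}-1$ and $\sigma^a_{ij}\leftarrow\sigma^a_{ij}+(g^a_t)^2$.
\STATE \quad$\bullet$ If early for $a$, set $z^a_t:=0$ when $s^a_t<0$ and $g^a_t<0$, and $z^a_t:=\eta g^a_t$ otherwise.
\STATE \qquad Give $\Cut^a$ the loss $[-z^a_t]_+$ for expert $1$ and $[z^a_t]_+$ for expert $-1$.
\STATE \quad$\bullet$ If late for $a$, set $w^a_{ij}\leftarrow w^a_{ij}(1+g^a_t/5)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:max}
Algorithm~\ref{alg:max} takes $\cO(Kn^2)$ time per trial. On any sequence that contains at most $E$ distinct pairs, and for every $U\in\cU_\beta$,
\[
R_T(U)\le34\,K\beta\sqrt{nE\,(25\ln n+3)} .
\]
\end{theorem}

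For $T\ge n$ we may take $E=\min\{T,n^2\}$. The choice $E=n^2$ gives constant regret $\cO(n^{3/2}\sqrt{\log n})$ for partitions and for local learning with a fixed number of labels. For online gambling it gives $\cO(n^{3/2}\log^{3/2}n)$.

These bounds exceed~\eqref{eq:aa} by a factor of about $\sqrt n$. We show next that efficient learners cannot avoid this factor on $\cU_\beta$. We use the \emph{planted clique conjecture} in the following form (see, e.g.,~\cite{BBH18}). For every fixed $\epsilon\in(0,1)$, no randomized polynomial-time test has advantage $\Omega(1)$ in distinguishing $G(N,\frac12)$ from $G(N,\frac12)$ with a clique planted on $\lceil N^{(1-\epsilon)/2}\rceil$ random vertices.

A \emph{switching conjunction} is defined like a switching cut, but with labels and experts in $\{0,1\}$.

\begin{proposition}\label{prop:lb}
Assume the planted clique conjecture, and fix $\delta\in(0,1]$ and $\epsilon\in(0,\frac12)$. No randomized polynomial-time learner guarantees either of the following for all large $n$:
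\begin{enumerate}
\item[(i)] expected regret at most $n^{1+\delta/2-\epsilon}$ against partitions, on all sequences of at most $n^{1+\delta}$ trials;
\item[(ii)] expected regret at most $(n+k)\,n^{1/2-\epsilon}$ against switching conjunctions with at most $k$ switches, even when $k$ is given.
\end{enumerate}
This holds already for the log loss with two experts that always forecast $\frac12$ and $\frac34$, and with the learner free to forecast any probability.
\end{proposition}

Part (i) shows that the exponent in Theorem~\ref{thm:max} is optimal at every polynomial horizon. Part (ii) shows that Theorem~\ref{thm:sw} does not extend from parities to conjunctions.

\section{Discussion}\label{sec:dis}

Under the linear loss, cuts and partitions have the same efficiently attainable regret up to logarithms. Under mixable losses they separate. For cuts an efficient learner matches exact Bayesian inference up to a constant factor. For partitions it must lose a factor of about $\sqrt n$, if planted clique is hard, and it need not lose more.

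We have not determined the exponent for every subclass of $\cU_\beta$. For rankings, and for conjunctions without switching, it lies between $1$ and $3/2$. Our results also concern hypotheses with finitely many values, and they do not cover real matrices of low rank. Finally, Theorem~\ref{thm:sw} exceeds~\eqref{eq:aa} by two logarithmic factors. Can the potential of Algorithm~\ref{alg:cut} be adapted to remove them?

\appendix

\section{Proofs for Section~\ref{sec:cut}}

We first show that neither step of Algorithm~\ref{alg:cut} increases a potential. This gives a bound against all correlation matrices, which we use again in Appendix~\ref{app:max}. We then prove Theorem~\ref{thm:sw} and Corollary~\ref{cor}.

\subsection{Proof of Theorem~\ref{thm:cut}}

Write $A=D-S$. Here $D$ is the identity plus all damping increments so far, and $S=\frac14\sum_t\sum_ar^a_tv^a_t(v^a_t)^\top$ is summed over the completed trials. The matrix $D$ is diagonal. Define
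\[
\Phi:=\tr D+\tr A^{-1}.
\]
Initially $A\succ0$ and $\Phi=2n$.

\begin{lemma}\label{lem:damp}
The damping step keeps $A\succ0$, does not increase $\Phi$, and ends with $B_{i_ti_t}\le1$ and $B_{j_tj_t}\le1$.
\end{lemma}
\begin{proof}
Suppose $\lambda:=B_{ll}>1$ and let $\mu:=1-1/\lambda>0$, so that $1+\mu\lambda=\lambda$. Adding $\mu e_le_l^\top$ keeps $A\succ0$. By the Sherman--Morrison formula the new inverse is
\[
B-\frac\mu\lambda\,(Be_l)(Be_l)^\top .
\]
No diagonal entry increases, and the $l$th becomes $\lambda-\mu\lambda=1$. Since $\|Be_l\|\ge\lambda$, the change in $\Phi$ is $\mu-\frac\mu\lambda\|Be_l\|^2\le\mu(1-\lambda)\le0$.
\end{proof}

\begin{lemma}\label{lem:upd}
The update step keeps $A\succ0$ and does not increase $\Phi$.
\end{lemma}
\begin{proof}
We drop the index $t$. Let $B$ be the inverse just before the update, and put
\[
u^a:=B^{1/2}v^a,\qquad M:=\frac14\sum_ar^au^a(u^a)^\top .
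\]
By Lemma~\ref{lem:damp}, $\sum_a\|u^a\|^2=\frac12(B_{ii}+B_{jj})\le1$. As $|r^a|\le1$, the operator norm of $M$ is at most $\frac14$. The updated matrix equals $B^{-1/2}(I-M)B^{-1/2}$, so it is positive definite, and its inverse has trace $\tr(B(I-M)^{-1})$.

For $|z|\le\frac14$ we have $(1-z)^{-1}\le1+z+\frac43z^2$. Hence $(I-M)^{-1}\preceq I+M+\frac43M^2$. For any vector $\xi$, the Cauchy--Schwarz inequality gives
\[
\|M\xi\|^2\le\frac1{16}\Big(\sum_a\|u^a\|^2\Big)\sum_a(r^a)^2\langle u^a,\xi\rangle^2,
\]
and therefore $M^2\preceq\frac1{16}\sum_a(r^a)^2u^a(u^a)^\top$. Since $(u^a)^\top Bu^a=\|Bv^a\|^2$, we obtain
\[
\tr(B(I-M)^{-1})-\tr B\le\frac14\sum_a\|Bv^a\|^2\Big(r^a+\frac{(r^a)^2}3\Big)\le\frac14\sum_a\|Bv^a\|^2\,(e^{r^a}-1)=0 .
\]
The second inequality uses $e^r\ge1+r+r^2/2+r^3/6\ge1+r+r^2/3$ for $r\ge-1$. The final equality is~\eqref{eq:fair}. The matrix $D$ is unchanged by this step.
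\end{proof}

\begin{lemma}\label{lem:corr}
For every $n\times n$ correlation matrix $G$, Algorithm~\ref{alg:cut} satisfies
\[
\sum_{t=1}^T\sum_{a\in\{-1,1\}}\frac{1+aG_{i_tj_t}}2\,r^a_t\le8n .
\]
\end{lemma}
\begin{proof}
We have $(v^a_t)^\top Gv^a_t=(1+aG_{i_tj_t})/2$, so the left side equals $4\tr(GS)$. Since $G\succeq0$ and $D-S\succ0$, Lemmas~\ref{lem:damp} and~\ref{lem:upd} give $\tr(GS)\le\tr(GD)=\tr D\le\Phi\le2n$.
\end{proof}

Taking $G=xx^\top$ gives the regret bound. Each step changes $A$ by a matrix of rank at most two, so the Woodbury formula maintains $B$ in $\cO(n^2)$ time.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sw}}

\begin{lemma}\label{lem:exp}
For all $t$ we have $\tr e^{S_t}\le d$.
\end{lemma}
\begin{proof}
The vectors $\phi_t$ and $\psi_t$ lie in different trees, and each has squared norm $h+1$. Thus $\Pi^1_t$ and $\Pi^{-1}_t$ are projections onto orthogonal lines, and
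\[
\exp\Big(\sum_ar^a_t\Pi^a_t\Big)=I+\sum_a(e^{r^a_t}-1)\Pi^a_t .
\]
By the Golden--Thompson inequality and~\eqref{eq:fair},
\[
\tr e^{S_t}\le\tr e^{S_{t-1}}+\sum_a(e^{r^a_t}-1)\tr(e^{S_{t-1}}\Pi^a_t)=\tr e^{S_{t-1}} .
\]
Finally, $\tr e^{S_0}=d$. No bound on the losses was used.
\end{proof}

\begin{lemma}\label{lem:tree}
For a switching cut with at most $k$ switches there is a $u\in\mathbb R^d$ with $\|u\|^2\le n+kh$ and $\langle u,\phi^i_\tau\rangle=x^i_\tau$ for all $i$ and $\tau$.
\end{lemma}
\begin{proof}
Write the labels of item $i$ on the leaves of its tree, repeating the last label on unused leaves. An item that never occurs gets a constant label. Call a node \emph{mixed} if both labels occur below it. Every mixed node is a proper ancestor of a leaf at which a switch occurs, so the forest has at most $kh$ mixed nodes.

In each tree the mixed nodes are closed under taking parents. Hence the number of maximal unmixed nodes is one more than the number of mixed nodes. At each maximal unmixed node let $u$ equal the common label below it, and let $u$ be zero elsewhere. Every root-to-leaf path meets exactly one such node.
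\end{proof}

For this $u$ we have $u^\top\Pi^a_tu=\frac2{h+1}[U_t=a]$. By Lemma~\ref{lem:exp} every eigenvalue of $S_T$ is at most $\ln d$. Therefore
\[
\frac2{h+1}R_T(U)=u^\top S_Tu\le\|u\|^2\ln d\le(n+kh)\ln(4nT).\tag*{$\blacksquare$}
\]

\subsection{Proof of Corollary~\ref{cor}}

(i) Run the algorithm on $\ell^a_t:=\gamma[a\ne y_t]$ and predict by sampling from $p_t$. Let $\rho_t$ be the weight on $-U_t$. Then
\[
r^{U_t}_t=-\ln\big(1-\rho_t+\rho_te^{-\gamma y_tU_t}\big)\ge\rho_t\big(1-e^{-\gamma y_tU_t}\big).
\]
The conditional expectation of $e^{-\gamma y_tU_t}$ is at most $\cosh\gamma-2\gamma\sinh\gamma\le1-\gamma^2$. Hence $\gamma^2\,\E\sum_t\rho_t\le C$.

(ii) As in~\cite{ACFS02}, draw $a_t$ from $p_t$ and run Algorithm~\ref{alg:sw} on $\tilde\ell^a_t:=\eta\,\ell^a_t[a=a_t]/p^a_t$. These losses are nonnegative, so their mix loss is at least $\sum_ap^a_t\big(\tilde\ell^a_t-(\tilde\ell^a_t)^2/2\big)$. The conditional expectation of this quantity is at least $\eta\sum_ap^a_t\ell^a_t-\eta^2$, and that of $\tilde\ell^{U_t}_t$ is $\eta\ell^{U_t}_t$. The expected regret is thus at most $C/\eta+\eta T$. Take $\eta=\sqrt{C/T}$.\hfill$\blacksquare$

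\section{Proofs for Section~\ref{sec:max}}\label{app:max}

For Theorem~\ref{thm:max} we bound the early and the late trials of one expert, and then add over the experts. For Proposition~\ref{prop:lb} we show that a good forecaster can be used to detect a planted clique.

\subsection{Proof of Theorem~\ref{thm:max}}

Fix an expert $a$ and drop it from the notation. Let $H_{ij}:=[U_{ij}=a]$ and $H_t:=H_{i_tj_t}$. Since $|r_t|\le1$, we have $-1<g_t\le e-1$ and $g_t^2\le3$. The early trials of any one pair therefore satisfy $\sum g_t^2\le\Lambda+3$, and all early trials together satisfy $\sum g_t^2\le V$. Also $\eta\le1/\sqrt3$, so $|z_t|\le1$ and the losses given to $\Cut^a$ lie in $[0,1]$.

\begin{lemma}\label{lem:early}
We have $\sum_{t\ \mathrm{early}}(H_t-c_t)g_t\le32.25\,\beta\sqrt{nV}$.
\end{lemma}
\begin{proof}
As $H$ has max-norm at most $\beta$, we can write $H_{ij}=\beta\langle P_i,Q_j\rangle$ with vectors of norm at most one. Give each vector a new coordinate of its own to make its norm exactly one. The Gram matrix $G$ of these $2n$ vectors is a correlation matrix, and $H_t=\beta G_t$, where $G_t:=G_{i_t,n+j_t}$.

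We claim that on each early trial
\begin{equation}\label{eq:clip}
(H_t-c_t)g_t\le\frac\beta\eta\,(G_t-s_t)z_t .
\end{equation}
If $s_t\ge0$, the two sides are equal. If $s_t<0\le g_t$, the left side is $H_tg_t$ and the right side is $(H_t-\beta s_t)g_t$. If $s_t<0$ and $g_t<0$, the left side is $H_tg_t\le0$ and the right side is zero.

The weight of $\Cut^a$ on expert $1$ is $\pi_t:=(1+s_t)/2$. Put $f_t:=\ln(1-\pi_t+\pi_te^{z_t})$. The instantaneous regrets of $\Cut^a$ to experts $1$ and $-1$ are $z_t-f_t$ and $-f_t$. Lemma~\ref{lem:corr}, applied on $2n$ items, gives
\[
\sum_{t\ \mathrm{early}}\Big(\frac{1+G_t}2z_t-f_t\Big)\le16n .
\]
By Hoeffding's lemma $f_t\le\pi_tz_t+z_t^2/8$. Since $\sum z_t^2\le\eta^2V=n$, it follows that $\sum(G_t-s_t)z_t\le32n+n/4$. Now sum~\eqref{eq:clip} and use $n/\eta=\sqrt{nV}$.
\end{proof}

\begin{lemma}\label{lem:late}
For each pair $(i,j)$, with sums taken over its late trials,
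\[
H_{ij}\sum\big(g_t-g_t^2/5\big)\le\sum c_tg_t+5H_{ij}\ln n+5/n .
\]
\end{lemma}
\begin{proof}
A late trial multiplies $1+w_{ij}$ by $1+c_tg_t/5\le e^{c_tg_t/5}$. If $w$ is the final value of $w_{ij}$, then
\[
\sum c_tg_t\ge5\ln(1+w)-5\ln(1+1/n)\ge5H_{ij}\ln w-5/n .
\]
Since $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, we also have $5\ln w\ge-5\ln n+\sum(g_t-g_t^2/5)$.
\end{proof}

We next note that
\begin{equation}\label{eq:curv}
r_t=\ln(1+g_t)\le g_t-g_t^2/5 .
\end{equation}
Indeed, the function $g-g^2/5-\ln(1+g)$ has derivative $g(3-2g)/(5+5g)$. It vanishes at $0$ and is positive at $2$, so it is nonnegative on $(-1,2]$.

If a pair has a late trial, then its early trials satisfy $\sum g_t^2/5\ge\Lambda/5=5\ln n$. The terms $-H_tg_t^2/5$ that~\eqref{eq:curv} provides on those early trials thus cancel the term $5H_{ij}\ln n$ of Lemma~\ref{lem:late}. Combining~\eqref{eq:curv} with the two lemmas, and restoring the index $a$, gives
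\[
\sum_t[U_t=a]\,r^a_t\le\sum_tc^a_tg^a_t+32.25\,\beta\sqrt{nV}+5E/n\le\sum_tc^a_tg^a_t+34\,\beta\sqrt{nV}.
\]
The last step uses $E\le n^2$ and $\sqrt{nV}\ge4n$. Finally we add over $a$. By~\eqref{eq:fair}, $\sum_ac^a_tg^a_t=0$ on every trial, and the regret bound follows. The running time is that of $K$ copies of Algorithm~\ref{alg:cut}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lb}}

Each trial has an outcome $y_t\in\{-1,1\}$. Experts $0$ and $1$ give the outcome $1$ probability $\frac12$ and $\frac34$, respectively. The learner gives it probability $(1+\theta_t)/2$ for some $\theta_t\in[-1,1]$. Its \emph{gain}, meaning the log loss of expert $0$ minus its own, is $\sum_t\ln(1+\theta_ty_t)$.

This game includes the protocol of Figure~\ref{fig:model} as the case $\theta_t=p^1_t/2$. To see this, subtract the smaller of the two log losses on each trial. Regret is unchanged, and the losses then lie in $[0,\ln2]$.

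Let $\kappa:=\lceil N^{(1-\epsilon)/2}\rceil$, and let $b,q\ge1$ be efficiently computable integers that are polynomially bounded in $N$. Consider the following random sequence. There are $b$ independent blocks, each with $N+(q-1)\kappa$ vertices. Each block contains $q$ uniformly random disjoint \emph{planted sets} of size $\kappa$. Every unordered pair within a block is presented once, block by block, in a fixed order. Its outcome is $1$ if it lies inside a planted set, and is an independent fair sign otherwise.

\begin{lemma}\label{lem:pc}
Under the planted clique conjecture, no polynomial-time learner has expected gain at least $bq\kappa^2/5$ on this sequence for all large $N$.
\end{lemma}
\begin{proof}
Suppose that some learner does, and write $\theta_{ij}=\theta_{ji}$ for its forecast on $\{i,j\}$.

\emph{The forecasts locate a planted set.} For a planted vertex $i$, let $\alpha_i$ be the sum of $[\theta_{ij}]_+$ over the other vertices $j$ of its planted set. Let $\zeta_i$ be the sum of $\theta_{ij}^2$ over the remaining vertices $j$ of its block. A pair inside a planted set gains at most $[\theta_{ij}]_+$. Any other pair has conditional expected gain $\frac12\ln(1-\theta_{ij}^2)\le-\theta_{ij}^2/2$, given the planted sets and the past. Pairs of the first kind are counted exactly twice in $\sum_i\alpha_i$, and pairs of the second kind at most twice in $\sum_i\zeta_i$. Hence
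\[
\frac{bq\kappa^2}5\le\frac12\,\E\sum_{i\ \mathrm{planted}}\Big(\alpha_i-\frac{\zeta_i}2\Big).
\]
There are $bq\kappa$ planted vertices. For a uniformly random one, $\alpha_i-\zeta_i/2$ therefore has mean at least $2\kappa/5$. It never exceeds $\kappa$, so with probability at least $\frac14$ it is at least $\kappa/5$. In that event $\alpha_i\ge\kappa/5$ and $\zeta_i\le8\kappa/5$. The set
\[
L_i:=\{j:\theta_{ij}\ge1/10\}
\]
then contains at least $\kappa/10$ vertices of the planted set of $i$, and at most $160\kappa$ other vertices.

\emph{The test.} Given a graph on $N$ vertices, read its edges as outcomes $1$ and its non-edges as outcomes $-1$. Add $q-1$ planted sets on new vertices, and give all other new pairs fair signs. Generate the other $b-1$ blocks independently. Randomly permute the blocks and the vertices within each block, and run the learner.

For a set $L$ of input vertices, let $Y(L)$ be the sum of the outcomes over the pairs in $L$. Accept if, for some input vertex $i$, the set $L$ of input vertices in $L_i$ satisfies $|L|\le161\kappa$ and $Y(L)\ge\kappa^2/400$.

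\emph{Analysis.} In $G(N,\frac12)$, Hoeffding's inequality shows that a fixed set of at most $161\kappa$ vertices has $|Y(L)|>\kappa^2/1000$ with probability $e^{-\Omega(\kappa^2)}$. There are at most $(N+1)^{161\kappa}=e^{o(\kappa^2)}$ such sets. With probability $1-o(1)$, all of them satisfy $|Y(L)|\le\kappa^2/1000$, and the test rejects.

Now suppose that the input has a planted clique $Z$. The learner then sees exactly the random sequence defined above. Given that sequence and its planted sets, $Z$ is uniformly distributed among the planted sets. So with probability at least $\frac14$, some $i\in Z$ yields a set $L$ with $|L|\le161\kappa$ and $|L\cap Z|\ge\kappa/10$. Let $Y_0$ denote $Y$ before the clique was planted. Outside an event of probability $o(1)$, for large $N$ such a set satisfies
\[
Y(L)=\binom{|L\cap Z|}2+Y_0(L)-Y_0(L\cap Z)\ge\Big(\frac1{200}-\frac2{1000}-o(1)\Big)\kappa^2\ge\frac{\kappa^2}{400}.
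\]
The test therefore has advantage at least $\frac14-o(1)$, which contradicts the conjecture.
\end{proof}

The hypothesis that follows expert $1$ exactly on the pairs inside planted sets has gain $bq\binom\kappa2\ln\frac32$. Since $\frac12\ln\frac32>\frac15$, Lemma~\ref{lem:pc} rules out expected regret $o(bq\kappa^2)$ against it. It remains to choose the parameters.

(i) Take $q:=\lfloor N/\kappa\rfloor$, $n:=\lceil(2N)^{1/\delta}\rceil$ and $b:=\lfloor n/(2N)\rfloor$. Each block has at most $2N$ vertices, so the blocks can use disjoint sets of items. The hypothesis is then the partition into planted sets and singletons. The number of trials is at most $2bN^2\le n^{1+\delta}$. Moreover $bq\kappa^2=\Theta(n\kappa)=\Theta(n^{1+\delta/2-\delta\epsilon/2})$, so $n^{1+\delta/2-\epsilon}=o(bq\kappa^2)$.

(ii) Take $q:=1$ and $n:=b:=N$, and let every block use the same $N$ items. Give an item the label $1$ exactly when it belongs to the planted set of the current block. The hypothesis is then a switching conjunction with at most $k:=2N\kappa$ switches. Finally, $(n+k)\,n^{1/2-\epsilon}\le3N\kappa\,N^{1/2-\epsilon}=o(bq\kappa^2)$.\hfill$\blacksquare$

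\section{Proofs and Details for Section~\ref{sec:model}}\label{app:model}

The facts below are standard, and we include them to keep the paper self-contained.

\paragraph{The aggregating algorithm.} Weight each $U\in\cU$ by $\exp(-\sum_{t'<t}\ell^{U_{t'}}_{t'})$, and let $p^a_t$ be the fraction of the weight on hypotheses with $U_t=a$. The mix losses telescope to $-\ln\big(|\cU|^{-1}\sum_U\exp(-\sum_t\ell^{U_t}_t)\big)$. Hence $R_T(U)\le\ln|\cU|$.

\paragraph{The counts in~\eqref{eq:aa}.} There are at most $2^n$ cuts. A switching cut is specified by its initial labels and by at most $k$ of the $2T$ item occurrences, which gives at most $2^n(2T+1)^k$ choices.

For $\cU_\beta$, write an indicator matrix as $H_{ij}=\beta\langle P_i,Q_j\rangle$ with unit vectors. A random hyperplane separates $P_i$ from $Q_j$ with probability $\frac12$ if $H_{ij}=0$, and with probability at most $\frac12-\frac1{\pi\beta}$ if $H_{ij}=1$. By Hoeffding's inequality there are $\cO(\beta^2\log n)$ hyperplanes for which all $n^2$ empirical frequencies are within $\frac1{3\pi\beta}$ of these probabilities. The sides on which the $2n$ vectors fall then determine $H$. Each of the $K$ indicator matrices thus has a description of $\cO(\beta^2n\log n)$ bits.

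\paragraph{The max-norms of the examples.} For a partition, let $P_i=Q_i$ be the coordinate vector of the part containing $i$. For a ranking, place the items in order on the leaves of a binary tree of height $\lceil\log_2n\rceil$. Let $P_i$ indicate the nodes that have $i$ in their left subtree, and let $Q_j$ indicate those that have $j$ in their right subtree. Then $\langle P_i,Q_j\rangle$ indicates that $i$ precedes $j$. In both cases, complementing the indicator raises the max-norm by at most one. In local learning each indicator matrix is the outer product of two $\{0,1\}$-vectors.

\paragraph{The lower bound for cuts.} Present the pairs $(t,t+1)$ for $t<n$. On each trial give loss $1$ to a uniformly random expert and loss $0$ to the other. The pairs form a path, so some cut has total loss zero. By Jensen's inequality $\E\,m_t\ge-\ln\frac{1+e^{-1}}2>0.37$, so the expected regret against the best cut is at least $0.37(n-1)$.

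\end{document}
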